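# Optimal Regret of Cyclic Block Coordinate Gradient Methods for Online Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua, Kadomoto and Yamashita proved a regret bound for the cyclic block coordinate gradient (BCG) method that is at best of order $D(G+MD)\sqrt T$. Here $T$ is the horizon, $D$ is the diameter of the feasible set, $G$ bounds the gradients, and $M$ measures the coupling between blocks. For the same method and assumptions, we reduce the leading term to $D\sqrt{2G(G+4MD)T}$. We then show that, for every number $N\ge2$ of blocks, the minimax regret over all deterministic cyclic methods is of order $\min\{D\sqrt{G(G+MD)T},\,GDT^{2/3}\}$. The characterization extends to every concave modulus of continuity and to adaptively chosen blocks. With no assumption on the coupling, the original method has linear regret, while a lazy variant attains the optimal order $T^{2/3}$.

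**Keywords.** Cyclic rule, Block coordinate gradient method, Minimax regret, Lower bound, Online convex optimization problem.

## 1 Introduction

In online convex programming, a decision $x^t$ is taken from a convex set $\Omega$ before the loss of time step $t$ is known. When the variable is large, it is natural to split it into $N$ blocks and to revise them one after another. We study this approach for $\Omega=\Omega_1\times\cdots\times\Omega_N$ and losses

$$F^t(x)=f^t(x)+\tau\psi(x),\qquad \psi(x)=\sum_{i=1}^N\psi_i(x_i),\tag{1.1}$$

where $f^t$ and $\psi_i$ are convex and $\tau\ge0$. Performance is measured by the regret

$$R(T)=\sum_{t=1}^TF^t(x^t)-\min_{u\in\Omega}\sum_{t=1}^TF^t(u).\tag{1.2}$$

Zinkevich [15] obtained regret $O(GD\sqrt T)$ by updating all blocks simultaneously. Randomly sampled blocks were analyzed by Dang and Lan [4] and by Wang and Banerjee [13], and Lin, Shames and Nešić [8] considered several rules that change one block per time step. Xu and Yin [14] analyzed cyclic sweeps for stochastic problems.

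A cyclic sweep reads each partial gradient after the preceding blocks have moved, so the vector it assembles is in general not a gradient. For a fixed problem, this effect has been studied through upper bounds [11], worst-case examples [12], and extrapolation between successive sweeps [10]. Those results do not cover losses that change arbitrarily.

The closest work is that of Hua, Kadomoto and Yamashita [5]. Their main theorem gives an $O(\sqrt T)$ regret bound for the cyclic BCG (C-BCG) method under a Lipschitz condition with constant $M$. For every choice of parameters, this bound is at least $(1+\kappa)GD\sqrt T$, where $\kappa=MD/G$. We know of no later improvement of it, and of no lower bound that involves $M$.

We determine the optimal regret in this setting.

1. Under the assumptions of [5], the factor $1+\kappa$ can be replaced by $\sqrt{1+\kappa}$ without changing the method (Theorem 4.2).

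2. The Lipschitz condition can be weakened to any concave modulus $\omega$, or dropped. A lazy cyclic method then has regret of order
$$\Phi(T)=\min_{K\in\{1,\dots,T\}}\left\{\frac{GDT}{\sqrt K}+KD\min\Big\{G,\ \omega\Big(\frac D{\sqrt K}\Big)\Big\}\right\},\tag{1.3}$$
and no deterministic cyclic method does better, even with unlimited memory and computation (Theorems 4.6 and 4.10).

3. If a deterministic method may make $q$ adaptively chosen block steps per time step, with $N\le q\le2N-1$, the optimal order is $\min\{\Phi(T),GD\sqrt{NT/(q-N+1)}\}$ (Theorem 4.10).

4. When the constants are specified block by block, we find the optimal coefficient of $\sqrt T$ up to a universal factor, together with learning rates that attain it (Theorems 4.4 and 4.12).

The table gives the resulting orders of $R(T)/(GD)$ for $\psi=0$.

| Coupling between blocks | Bound in [5] | C-BCG, best learning rates | Best deterministic cyclic method |
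|---|---|---|---|
| Lipschitz | $(1+\kappa)\sqrt T$ | $\min\{\sqrt{(1+\kappa)T},T\}$ | $\min\{\sqrt{(1+\kappa)T},T^{2/3}\}$ |
| Hölder, $0<\alpha<1$ | none | at least $T^{1/(1+\alpha)}$ | $T^{(2-\alpha)/(3-\alpha)}$ |
| Unrestricted | none | $T$ | $T^{2/3}$ |

Several of our tools are known. Grouping time steps into batches is standard [1, 3], and Lemma 4.8 adapts the one-dimensional adversary of Chen, Yu, Lawrence and Karbasi [3]. Fixing the losses after simulating a deterministic method is the resisting oracle idea of [9]. The main new ingredient is Lemma 4.9. It turns the movement of one block into regret, by means of a convex term that the sweep cannot detect.

Section 2 describes the methods, and Section 3 states the assumptions. Section 4 proves the upper and lower bounds, and Section 5 contains final comments.

We write $x_i$ for the $i$th block of $x$, $\nabla_i f$ for the corresponding partial gradient, and $\|\cdot\|$ for the Euclidean norm. The relations $\gtrsim$ and $\asymp$ hide only positive universal constants. We set $\operatorname{sign}(0)=1$.

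## 2 BCG methods for the online convex optimization problem

We first specify the class of methods in which optimality is claimed.

**Definition 2.1.** *A block step at time $t$ selects an index $i$, reads $\nabla_if^t$ at the current point, and then replaces the $i$th block of that point by any element of $\Omega_i$, possibly the same one. A $q$-step method passes from $x^t$ to $x^{t+1}$ by at most $q$ block steps. A cyclic method uses the indices $1,\dots,N$, in this order, at every time step. All choices may depend on $\Omega$, $\psi$, $T$, the constants in Section 3, and all partial gradients read so far.*

The projected gradient method of [15] reads every block before it changes any. It is a $(2N-1)$-step method in this sense, and it is not cyclic.

Both algorithms below use the low dimensional subproblem

$$P_i(x_i,v,\lambda,\sigma)=\operatorname*{argmin}_{y\in\Omega_i}\Big\{\langle v,y\rangle+\sigma\psi_i(y)+\frac1{2\lambda}\|y-x_i\|^2\Big\}.\tag{2.1}$$

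**Algorithm 1. The C-BCG method of [5]:**

**Step 0:** Take $x=x^1\in\Omega$ and $t=1$.

**Step 1:** For $i=1,\dots,N$, read $g_i^t=\nabla_if^t(x)$ and set $x_i:=P_i(x_i,g_i^t,\lambda_{t,i},\tau)$.

**Step 2:** Output $x^{t+1}=x$, increase $t$ by one, and return to Step 1.

**Algorithm 2. The lazy cyclic BCG method (L-BCG):**

**Step 0:** Take an integer $b\ge1$, a rate $\lambda>0$, and $\chi\in\{0,1\}$. Take $x=x^1\in\Omega$, $v=0$ and $t=1$.

**Step 1:** For $i=1,\dots,N$, read $g_i^t=\nabla_if^t(x)$ and perform one of the following.

- **Step 1-1:** If $b$ does not divide $t$, set $v_i:=v_i+g_i^t$.
- **Step 1-2:** If $b$ divides $t$, set $x_i:=P_i(x_i,v_i+\chi g_i^t,\lambda,b\tau)$ and then $v_i:=0$.

**Step 2:** Output $x^{t+1}=x$, increase $t$ by one, and return to Step 1.

Both are deterministic cyclic methods. In Algorithm 2, a sweep that does not move reads an exact gradient. The parameter $\chi$ decides whether the distorted vector read during a moving sweep is used.

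## 3 Basic assumptions

Assumptions 3.1 and 3.2 are in force throughout.

**Assumption 3.1.** *Each $\Omega_i$ is nonempty, compact and convex, with diameter $D_i$, and $\sum_iD_i^2\le D^2$ for a constant $D>0$.*

**Assumption 3.2.** *Each $f^t$ is convex and continuously differentiable. For a constant $G>0$, we have $\|\nabla f^t\|\le G$ on $\Omega$, and $\psi$ is $G$-Lipschitz on $\Omega$.*

For $x,y\in\Omega$, let $g^t(x,y)$ be the vector with blocks

$$g_i^t(x,y)=\nabla_if^t(y_1,\dots,y_{i-1},x_i,\dots,x_N).$$

Thus a cyclic method reads $g^t=g^t(x^t,x^{t+1})$.

**Assumption 3.3.** *For all $t$ and all $x,y\in\Omega$,*

$$\|g^t(x,y)-\nabla f^t(x)\|\le\omega(\|y-x\|),\tag{3.1}$$

*where either $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, or $\omega\equiv\infty$.*

The case $\omega(r)=Mr$ is the condition introduced in [6] and used in [5]. The case $\omega\equiv\infty$ imposes nothing. We put $\bar\omega=\min\{G,\omega\}$. By concavity, both $\omega$ and $\bar\omega$ satisfy

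$$\min\{1,s\}\,\omega(r)\le\omega(sr)\le\max\{1,s\}\,\omega(r),\qquad r,s>0.\tag{3.2}$$

**Assumption 3.4.** *Algorithm 1 uses $\lambda_{t,i}=c\beta_i/\sqrt t$, where $c>0$ and $0<\underline\beta\le\beta_i\le\bar\beta$.*

For comparison, we record the result to be improved.

**Theorem 3.1** ([5, Theorem 4.1]). *Under Assumptions 3.1–3.4 with $\omega(r)=Mr$, Algorithm 1 satisfies*

$$R(T)\le\Big(\frac{c\bar\beta\bar G^2}2+\frac{D^2}{2c\underline\beta}+cM\tilde GD\Big)(2\sqrt T-1)+\tau GD,$$

*where $\bar G=G+MD$ and $\tilde G=\bar\beta\sqrt{2\bar G^2+2\tau^2G^2}$.*

Our upper bounds start from the standard estimate for an inexact proximal step.

**Lemma 3.2.** *Let $f$ be convex and differentiable, $x,u\in\Omega$, $\sigma\ge0$, and $x_i^+=P_i(x_i,v_i,\lambda_i,\sigma)$ for all $i$. Put $d=x^+-x$, $e=v-\nabla f(x)$, $\Delta=\psi(x)-\psi(x^+)$, and $\|y\|_\lambda^2=\sum_i\|y_i\|^2/\lambda_i$. Then*

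$$\|d\|_\lambda^2\le-\langle v,d\rangle+\sigma\Delta\tag{3.3}$$

*and*

$$\begin{aligned}(f+\sigma\psi)(x)-(f+\sigma\psi)(u)\le{}&\tfrac12\|x-u\|_\lambda^2-\tfrac12\|x^+-u\|_\lambda^2\\&+\sum_i\frac{\lambda_i}2\|\nabla_if(x)\|^2+\langle e,u-x^+\rangle+\sigma\Delta.\end{aligned}\tag{3.4}$$

*If all $\lambda_i$ equal $\lambda$, then $\|d\|\le\lambda(\|v\|+\sigma G)$.*

**Proof.** Strong convexity of the subproblems gives

$$\langle v,x^+-u\rangle+\sigma\psi(x^+)-\sigma\psi(u)\le\tfrac12\big(\|x-u\|_\lambda^2-\|x^+-u\|_\lambda^2-\|d\|_\lambda^2\big).$$

The choice $u=x$ gives (3.3). The last claim follows because $\Delta\le G\|d\|$. For (3.4), add the convexity inequality

$$f(x)-f(u)\le-\langle\nabla f(x),d\rangle+\langle v,x^+-u\rangle+\langle e,u-x^+\rangle,$$

and use $-\langle\nabla f(x),d\rangle-\frac12\|d\|_\lambda^2\le\sum_i\frac{\lambda_i}2\|\nabla_if(x)\|^2$. □

## 4 Regret analysis

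### 4.1 Regret of the BCG method with the cyclic rule

In this subsection, $\{x^t\}$ is generated by Algorithm 1. We write $d^t=x^{t+1}-x^t$, $e^t=g^t-\nabla f^t(x^t)$, $\Delta^t=\psi(x^t)-\psi(x^{t+1})$, and $\bar\lambda_t=c\bar\beta/\sqrt t$.

We use three elementary facts. First, $\sum_{t\le T}\bar\lambda_t\le2c\bar\beta\sqrt T$. Second, any sum of consecutive $\Delta^t$ is at most $GD$. Third, since $\lambda_{t,i}$ decreases in $t$, summation by parts gives

$$\sum_{t=s}^T\frac{\|x_i^t-u_i\|^2-\|x_i^{t+1}-u_i\|^2}{2\lambda_{t,i}}\le\frac{D_i^2}{2\lambda_{T,i}}.\tag{4.1}$$

The next lemma bounds the length of the trajectory, after an initial period, independently of $M$.

**Lemma 4.1.** *Suppose that Assumptions 3.1–3.4 hold with $\omega(r)=Mr$, and let $t_0=\lfloor4c^2\bar\beta^2M^2\rfloor$. Then*

$$\sum_{t_0<t\le T}\|d^t\|\le4c\bar\beta G\sqrt T+\tau D.$$

**Proof.** We have $\|g^t\|\le G+M\|d^t\|$, and $M\le1/(2\bar\lambda_t)$ for $t>t_0$. Hence (3.3) yields

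$$\frac{\|d^t\|^2}{2\bar\lambda_t}\le G\|d^t\|+\tau\Delta^t.$$

The left side is at least $2G\|d^t\|-2\bar\lambda_tG^2$. Therefore $\|d^t\|\le2\bar\lambda_tG+\tau\Delta^t/G$, and we sum over $t$. □

**Theorem 4.2.** *Suppose that Assumptions 3.1–3.4 hold with $\omega(r)=Mr$. Then, for every $T$,*

$$R(T)\le\Big(\frac{D^2}{2c\underline\beta}+c\bar\beta G(G+4MD)\Big)\sqrt T+\tau D(G+MD)+4(1+\tau)c^2\bar\beta^2M^2GD.$$

*In particular, $\beta_i=1$ and $c=D/\sqrt{2G(G+4MD)}$ give*

$$R(T)\le D\sqrt{2G(G+4MD)T}+\tau GD+\frac{1+3\tau}2MD^2.\tag{4.2}$$

**Proof.** Each time step $t\le t_0$ contributes at most $(1+\tau)GD$. For the other steps we apply (3.4), with $\langle e^t,u-x^{t+1}\rangle\le MD\|d^t\|$. By (4.1), their total contribution is at most

$$\frac{D^2\sqrt T}{2c\underline\beta}+c\bar\beta G^2\sqrt T+MD\sum_{t_0<t\le T}\|d^t\|+\tau GD.$$

Lemma 4.1 gives the first claim. For the second, substitute $c$ and note that $4c^2M^2GD\le MD^2/2$. □

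For every choice of $c$ and $\beta_i$, the coefficient of $\sqrt T$ is smaller than in Theorem 3.1. It contains no term in $M^2$ and does not involve $\tau$. The gain carries over to the stochastic problem of [5, Corollary 4.3].

**Corollary 4.3.** *In the setting of (4.2), let $f^t=f(\cdot,\xi_t)$ with independent, identically distributed $\xi_t$. Put $\tilde F=E f(\cdot,\xi_1)+\tau\psi$ and $\bar x^T=\frac1T\sum_{t\le T}x^t$. Then $E\tilde F(\bar x^T)-\min_\Omega\tilde F$ is at most the right side of (4.2) divided by $T$.*

**Proof.** Since $x^t$ is independent of $\xi_t$, we have $EF^t(x^t)=E\tilde F(x^t)$. Compare with a minimizer of $\tilde F$, take expectations in (4.2), and apply Jensen's inequality. □

Information on the individual blocks tells us how to choose the factors $\beta_i$.

**Theorem 4.4.** *Let $\psi=0$ and $D_i,G_i>0$. Suppose that $\|\nabla_if^t\|\le G_i$ on $\Omega$, and that $\nabla_if^t$ is $M_{ij}$-Lipschitz in block $j$ whenever $j<i$. Put $S_j=\sum_{i>j}M_{ij}D_i$. Under Assumption 3.4 with $c\beta_j=D_j/\sqrt{2G_j(G_j+2S_j)}$,*

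$$R(T)\le\sum_{j=1}^ND_j\sqrt{2G_j(G_j+2S_j)T}.\tag{4.3}$$

**Proof.** Projections are nonexpansive, so $\|d_j^t\|\le\lambda_{t,j}G_j$. Also $\|e_i^t\|\le\sum_{j<i}M_{ij}\|d_j^t\|$. Hence

$$\langle e^t,u-x^{t+1}\rangle\le\sum_jS_j\|d_j^t\|\le\sum_j\lambda_{t,j}S_jG_j.$$

By (3.4) and (4.1), $R(T)\le\sqrt T\sum_j\big[D_j^2/(2c\beta_j)+c\beta_jG_j(G_j+2S_j)\big]$, which is (4.3). □

**Remark 4.5.** For quadratic losses, the coupling constants can be removed. If $f^t$ has constant Hessian $H$, then

$$\langle e^t,u-x^{t+1}\rangle=\sum_j\Big\langle d_j^t,\sum_{i>j}H_{ji}(u_i-x_i^{t+1})\Big\rangle.$$

The inner sum is a difference of two values of $\nabla_jf^t$ on $\Omega$. We may therefore replace $S_j$ by $2G_j$, which gives $R(T)\le\sqrt{10T}\sum_jG_jD_j$. The lower bounds in Section 4.3 use piecewise quadratic losses.

### 4.2 Regret of the lazy BCG method

We now allow an arbitrary modulus.

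**Theorem 4.6.** *Suppose that Assumptions 3.1–3.3 hold. Let $K$ attain the minimum in (1.3), and put $\varepsilon=D/\sqrt K$. Run Algorithm 2 with $b=\lceil T/K\rceil$ and $\lambda=\varepsilon/(bG)$, taking $\chi=1$ if $\omega(\varepsilon)\le G/2$ and $\chi=0$ otherwise. Then*

$$R(T)\le4(1+\tau)\Phi(T).$$

**Proof.** Consider a complete batch of $b$ time steps. The same point $x$ is played throughout it. Let $f$ be the sum of its functions $f^t$, so that $\|\nabla f\|\le bG$. The update that ends the batch has the form in Lemma 3.2 with $\sigma=b\tau$. Only the last sweep contributes to the error $e$.

If $\chi=0$, then $\|e\|\le G\le2\bar\omega(\varepsilon)$. If $\chi=1$, Lemma 3.2 gives

$$\|d\|\le\lambda\big((1+\tau)bG+\|e\|\big)\le\varepsilon\big(1+\tau+\|e\|/G\big).$$

By (3.1) and (3.2), we then have

$$\|e\|\le\omega(\varepsilon)\big(1+\|d\|/\varepsilon\big)\le(2+\tau)\omega(\varepsilon)+\tfrac12\|e\|.$$

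In both cases, $\|e\|\le(4+2\tau)\bar\omega(\varepsilon)$.

There are at most $K$ complete batches. The remaining time steps contribute at most $(1+\tau)bGD$. Summing (3.4), we obtain

$$R(T)\le\frac{D^2}{2\lambda}+\frac{K\lambda b^2G^2}2+(4+2\tau)KD\bar\omega(\varepsilon)+(1+2\tau)bGD.$$

The first two terms add up to $bGD\sqrt K$. The claim follows from $b\le b\sqrt K\le2T/\sqrt K$. □

Smaller regret is possible if the order of the blocks is free, or if randomization is allowed. The next proposition uses the familiar arguments for delayed updates [7] and for randomly observed losses [2].

**Proposition 4.7.** *Suppose only that Assumptions 3.1 and 3.2 hold.*

*(a) If $q=N+m-1$ with $1\le m\le N$, some deterministic $q$-step method satisfies $R(T)\le4(1+\tau)GD\sqrt{NT/m}$.*

*(b) Some randomized cyclic method satisfies $E\,R(T)\le4(1+\tau)GD\sqrt T$ for every fixed sequence of losses.*

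**Proof.** Both methods store $y^1=x^1$ and $y_i^{t+1}=P_i(y_i^t,v_i^t,\lambda,\tau)$, where $v^t$ has conditional mean $\nabla f^t(x^t)$ given the past. By convexity and Assumption 3.2,

$$F^t(x^t)-F^t(u)\le\langle\nabla f^t(x^t),y^t-u\rangle+\tau\psi(y^t)-\tau\psi(u)+(1+\tau)G\|x^t-y^t\|.$$

Applying (3.4) to the linear functions $\langle v^t,\cdot\rangle$ gives

$$E\,R(T)\le\frac{D^2}{2\lambda}+\tau GD+\sum_{t=1}^TE\Big[\frac\lambda2\|v^t\|^2+(1+\tau)G\|x^t-y^t\|\Big].\tag{4.4}$$

(a) Split the blocks into $p=\lceil N/m\rceil\le2N/m$ groups of size at most $m$, and serve one group per time step in rotation. At time $t$, read all blocks before changing any, and end with a block of the current group. This reveals $v^t=\nabla f^t(x^t)$. Copy that block from $y^{t+1}$, and use at most $m-1$ further steps to copy the rest of the group.

Then $y^t-x^t$ is a sum of coordinate projections of at most $p-1$ increments of $y$. Its norm is at most $(p-1)\lambda(1+\tau)G$. Take $\lambda=D/((1+\tau)G\sqrt{pT})$ in (4.4).

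(b) Toss a fair coin before each sweep. On heads, change no block and set $v^t=2\nabla f^t(x^t)$. On tails, set $v^t=0$ and use the sweep to copy $y^{t+1}$.

Then $E\|v^t\|^2\le2G^2$. The run of heads immediately before time $t$ has mean length at most one, so $E\|x^t-y^t\|\le\lambda(2+\tau)G$. Each summand in (4.4) is thus at most $3\lambda(1+\tau)^2G^2$. Take $\lambda=D/(2(1+\tau)G\sqrt T)$. □

### 4.3 Lower bounds on the regret

In the constructions below, $\psi=0$, the blocks are scalar, and $\Omega=\prod_i[-r_i,r_i]$. We use the normalized variables $z_i=x_i/r_i\in[-1,1]$.

We first recall the classical lower bound. For losses $\sum_i\pm G_ix_i$ with independent fair signs, every method has expected loss zero. Khintchine's inequality therefore shows that its worst-case regret is at least

$$\sqrt{T/2}\ \sum_iG_ir_i.\tag{4.5}$$

For $r_i=D/(2\sqrt N)$ and $G_i=G/\sqrt N$, this equals $GD\sqrt{T/8}$.

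For $\delta>0$, we measure a move from $y$ to $y'$ by

$$V_\delta(y,y')=\begin{cases}\min\{1,|y'-y|/\delta\},&|y|\le1/2,\\0,&|y|>1/2.\end{cases}$$

The first lemma shows that a coordinate with small regret must move often.

**Lemma 4.8.** *Let $1\le\rho\le T^{2/3}/2$, $\delta=\rho/(16T)$ and $w=\rho^3/T^2$. There is a rule that chooses $a_t\in\{-1,0,1\}$ from $y_1,\dots,y_t$ such that, for every sequence $y_1,\dots,y_{T+1}\in[-1,1]$,*

$$\sum_{t=1}^Ta_ty_t+\frac12\Big|\sum_{t=1}^Ta_t\Big|+w\sum_{t=1}^TV_\delta(y_t,y_{t+1})\ge\frac\rho{16}.\tag{4.6}$$

**Proof.** Note that $w\le1/8$ and $\delta\le1/16$. Divide time into epochs. The first starts at $s_1=1$, and $s_{k+1}$ is the first $t>s_k$ with $|y_t-y_{s_k}|\ge\delta$. Put

$$\theta_k=\sum_{t<s_k}a_t,\qquad \zeta_k=y_{s_k}+\frac{\theta_k}{4\rho},$$

and play $a_t=\operatorname{sign}(\zeta_k)$ in epoch $k$. As soon as the running sum of the $a_t$ has absolute value at least $\rho$, stop and play zero thereafter.

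Let $n_1,\dots,n_\ell\ge1$ be the lengths of the epochs up to the stopping time, or up to $T$ if the rule does not stop. Let $\theta=\sum_{t\le T}a_t$. Then $|\theta_k|<\rho$ for $k\le\ell$, and $|\theta|\le2\rho$.

In epoch $k$, we have $a_ty_t\ge|\zeta_k|-\operatorname{sign}(\zeta_k)\theta_k/(4\rho)-\delta$. Expanding the square of the running sum gives

$$2\sum_kn_k\operatorname{sign}(\zeta_k)\theta_k=\theta^2-\sum_kn_k^2.$$

Since $\theta^2/(8\rho)\le|\theta|/4$, it follows that

$$\sum_ta_ty_t+\frac{|\theta|}2\ge\sum_kn_k|\zeta_k|+\frac1{8\rho}\sum_kn_k^2+\frac{|\theta|}4-\frac\rho{16}.$$

Consider an epoch $k<\ell$. If $|y_{s_k}|\ge3/8$, then $|\zeta_k|\ge1/8\ge w$. Otherwise $|y_t|\le1/2$ throughout the epoch. Its moves, including the one to $y_{s_{k+1}}$, have total length at least $\delta$, so their $V_\delta$ values sum to at least one. Hence the left side of (4.6) is at least $A-\rho/16$, where

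$$A=w(\ell-1)+\frac1{8\rho}\sum_kn_k^2+\frac{|\theta|}4.$$

It remains to show that $A\ge\rho/8$. If the rule stopped, then $A\ge\rho/4$. Otherwise $\sum_kn_k=T$, so $\sum_kn_k^2\ge T^2/\ell$. For $\ell=1$ this gives $A\ge T^2/(8\rho)\ge\rho/8$. For $\ell\ge2$ it gives

$$A\ge\frac{w\ell}2+\frac{T^2}{8\rho\ell}\ge\frac12\sqrt{\frac{wT^2}\rho}=\frac\rho2.\qquad\square$$

Next we convert the last sum in (4.6) into regret. Fix a run of a deterministic method, with normalized trajectory $z^1,\dots,z^{T+1}$. Call a function *invisible at time $t$* if, at each block step of that time, its partial derivative in the selected block vanishes at the current point. Adding invisible functions to the losses leaves the whole run unchanged, by induction over the block steps. These functions may depend on the entire run.

**Lemma 4.9.** *Suppose that blocks $j$ and $i$ are each selected exactly once at time $t$, with $j$ first. Let $\delta>0$. For each $u\in\{-1,1\}^N$ there is a convex, continuously differentiable function $h=h^t_{ji}$ of $(z_j,z_i)$ with the following properties.*

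*(a) The function $h$ is invisible at time $t$.*

*(b) Each partial derivative of $h$ is bounded by $\delta$ in absolute value. Between any points $z$ and $z'$, it changes by at most $\min\{\delta,|z_j-z_j'|+|z_i-z_i'|\}$.*

*(c) If $u_j$ and $u_i$ are independent, and each takes either sign with probability at least $1/4$, then*

$$E[h(z^t)-h(u)]\ge\frac\delta{32}V_\delta(z_j^t,z_j^{t+1}).$$

**Proof.** Put $\eta=\delta V_\delta(z_j^t,z_j^{t+1})$. Set $h=0$ unless

$$\eta>0,\qquad u_j=-\operatorname{sign}(z_j^{t+1}-z_j^t),\qquad u_i=-\operatorname{sign}(z_i^t).\tag{4.7}$$

If (4.7) holds, let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(s)=\min\{\eta,\max\{0,s\}\}$. Define

$$p_j=-u_j(z_j-z_j^t),\qquad p_i=-u_i(z_i-z_i^t),\qquad h(z)=\eta p_i+\phi(p_j-p_i).$$

This function is convex, and

$$\partial_jh=-u_j\phi'(p_j-p_i),\qquad \partial_ih=-u_i\big(\eta-\phi'(p_j-p_i)\big).$$

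These formulas give (b).

When block $j$ is read, $p_j=p_i=0$, so $\partial_jh=0$. When block $i$ is read, $p_j=|z_j^{t+1}-z_j^t|\ge\eta$ and $p_i=0$, so $\partial_ih=0$. This proves (a).

Finally, $h(z^t)=0$ and $h\le\eta\max\{p_j,p_i\}$. At $z=u$ we have $p_j=-1+u_jz_j^t\le-1/2$ and $p_i=-1+u_iz_i^t\le-1$. Thus $h(u)\le-\eta/2$. If $\eta>0$, then (4.7) has probability at least $1/16$, and (c) follows. □

Fix $N\ge2$, $D$, $G$ and $\omega$, and let $\psi=0$. Define

$$\mathcal R_{\rm cyc}(T)=\sup_\Omega\ \inf_{\text{methods}}\ \sup_{f^1,\dots,f^T}R(T),$$

where the data satisfy Assumptions 3.1–3.3 and the infimum is over deterministic cyclic methods. Define $\mathcal R_q(T)$ in the same way for deterministic $q$-step methods.

**Theorem 4.10.** *For all $N\ge2$, $T\ge1$ and $N\le q\le2N-1$,*

$$\mathcal R_{\rm cyc}(T)\asymp\Phi(T),\qquad \mathcal R_q(T)\asymp\min\Big\{\Phi(T),\ GD\sqrt{\frac{NT}{q-N+1}}\Big\}.$$

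*The lower bounds hold on a cube with scalar blocks. They remain true if the losses must also satisfy $\|\nabla f^t(x)-\nabla f^t(y)\|\le\omega(\|x-y\|)$.*

**Proof.** The upper bounds are Theorem 4.6 and Proposition 4.7(a).

For the lower bounds, put $\varphi=\Phi(T)/(GD)$ and $m=q-N+1$. Let $\rho=\varphi/100$ for cyclic methods, and $\rho=\min\{\varphi,\sqrt{NT/m}\}/100$ for $q$-step methods. We force regret at least $GD\rho/576$ on the cube with $r_i=r=D/(2\sqrt N)$. If $\rho\le\sqrt T$, this follows from (4.5), so assume that $\rho>\sqrt T$.

*Parameters.* Taking $K=1$ in (1.3) shows that $\varphi\le2T$. Hence $K=\lceil4T^2/\varphi^2\rceil$ satisfies $K\le8T^2/\varphi^2\le T$. For this $K$, the first term in (1.3) is at most $\Phi(T)/2$, so the second is at least $\Phi(T)/2$. Therefore

$$\bar\omega(\varphi D/T)\ge\bar\omega(D/\sqrt K)\ge\frac{G\varphi}{2K}\ge\frac{G\varphi^3}{16T^2}.$$

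By (3.2) and $\rho\le\varphi/100$,

$$G\ge\bar\omega(\rho D/T)\ge625\,G\rho^3/T^2.\tag{4.8}$$

In particular, Lemma 4.8 applies. With its $\delta$ and $w$, set

$$\gamma=\frac{GD}{18N},\qquad \mu=\frac{32\gamma w}\delta=\frac{512\gamma\rho^2}T.$$

*Construction.* Run the method on the linear losses $\gamma\sum_ja_{t,j}z_j$, where $a_{t,j}$ is obtained by applying Lemma 4.8 to coordinate $j$. For a cyclic method, use $a_{t,N}=0$ in the last coordinate instead.

After the run, draw independent signs $u_j$, with $u_j=-\operatorname{sign}(\sum_ta_{t,j})$ with probability $3/4$. Then

$$E\sum_ta_{t,j}(z_j^t-u_j)=\sum_ta_{t,j}z_j^t+\frac12\Big|\sum_ta_{t,j}\Big|.\tag{4.9}$$

List the blocks selected exactly once at time $t$ in their order of selection, and let $\mathcal E_t$ be the set of consecutive pairs in this list. Let $U_t$ be the set of blocks not selected at time $t$. The final losses are

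$$f^t(x)=\gamma\sum_ja_{t,j}z_j+\mu\sum_{(j,i)\in\mathcal E_t}h_{ji}^t(z)-\mu\delta\sum_{i\in U_t}u_i(z_i-z_i^t),\qquad z=x/r.$$

They are convex, and all added terms are invisible. The method therefore has the same run for every value of $u$.

*Verification of the assumptions.* Each coordinate occurs in at most two added terms. By Lemma 4.9(b),

$$|\nabla_if^t|\le\frac{\gamma+2\mu\delta}r=\frac{\gamma(1+64w)}r\le\frac{9\gamma}r=\frac G{\sqrt N}.$$

This gives Assumption 3.2.

Let $d=y-x$. The $i$th entry of $g^t(x,y)-\nabla f^t(x)$ has absolute value at most

$$\frac\mu r\sum_{k\text{ paired with }i}\min\Big\{\delta,\frac{|d_i|+|d_k|}r\Big\}.$$

The same bound holds for the entries of $\nabla f^t(y)-\nabla f^t(x)$. Since each index has at most two partners, both vectors have norm at most

$$\min\Big\{\frac{2\mu\delta\sqrt N}r,\frac{4\mu\|d\|}{r^2}\Big\}=\frac{4\mu}{r^2}\min\Big\{\frac{\delta D}4,\|d\|\Big\}\le\frac{456\,G\rho^3}{T^2}\min\Big\{1,\frac{T\|d\|}{\rho D}\Big\}.$$

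By (4.8) and (3.2), this is at most $\omega(\|d\|)$.

*Regret.* We compare with the point $ru\in\Omega$, and write $V_{t,j}=V_\delta(z_j^t,z_j^{t+1})$. By Lemma 4.9(c), a pair $(j,i)\in\mathcal E_t$ adds at least $\gamma wV_{t,j}$ to the expected regret. An index $i\in U_t$ adds $\mu\delta E(1-u_iz_i^t)\ge\mu\delta/2\ge\gamma w$.

For a cyclic method, every $j<N$ is the first member of a pair at every time. Hence (4.6) and (4.9) give

$$E\,R(T)\ge\gamma(N-1)\rho/16\ge\gamma N\rho/32.$$

For a $q$-step method, at most $q-N+|U_t|$ blocks are selected more than once at time $t$. Thus at most $m+|U_t|$ selected blocks fail to be the first member of a pair. We have $V_{t,j}\le1$ for all $j$, and $V_{t,j}=0$ for $j\in U_t$. The added terms therefore contribute at least $\gamma w(\sum_jV_{t,j}-m)$ at time $t$. Consequently,

$$E\,R(T)\ge\gamma\Big(\frac{N\rho}{16}-wmT\Big)=\gamma\rho\Big(\frac N{16}-\frac{m\rho^2}T\Big)\ge\frac{\gamma N\rho}{32}.$$

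In both cases, some value of $u$ gives $R(T)\ge\gamma N\rho/32=GD\rho/576$. □

**Corollary 4.11.** *For $\omega(r)=Mr$,*

$$\mathcal R_{\rm cyc}(T)\asymp\min\big\{D\sqrt{G(G+MD)T},\ GDT^{2/3}\big\}.$$

*For $\omega\equiv\infty$, we have $\mathcal R_{\rm cyc}(T)\asymp GDT^{2/3}$. For $\omega(r)=Hr^\alpha$, with $H>0$ and $0<\alpha<1$ fixed, $\mathcal R_{\rm cyc}(T)$ grows as $T^{(2-\alpha)/(3-\alpha)}$.*

**Proof.** Over $1\le K\le T$, the minimum of $T/\sqrt K+K$ has order $T^{2/3}$. The minimum of $T/\sqrt K+\kappa\sqrt K$ has order $\sqrt{(1+\kappa)T}$ if $\kappa\le T$, and exceeds $T$ otherwise. This gives the first two claims. In the Hölder case, the terms of (1.3) balance when $K$ has order $T^{2/(3-\alpha)}$. □

In particular, Algorithm 1 with the rates in (4.2) is optimal up to a constant among all deterministic cyclic methods whenever $\kappa\le T^{1/3}$.

The restriction $q\ge N$ cannot be avoided. If $q<N$, run the method on zero losses, choose an unselected block $i$ at each time, and set $f^t(x)=-Gu_ix_i$. For uniform signs $u$, the mean regret against $ru$ is $GrT$. Thus sublinear regret for a deterministic rule that reads one block per time step, such as the cyclic rule in [8], requires a restriction on how the losses vary.

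The same two lemmas show that Theorem 4.4 is sharp for every choice of its constants.

**Theorem 4.12.** *Fix $D_i,G_i>0$ and $M_{ij}\ge0$, and let $r_i=D_i/2$. For all sufficiently large $T$ and every deterministic cyclic method, there are losses satisfying the hypotheses of Theorem 4.4 with*

$$R(T)\gtrsim\sum_{j=1}^ND_j\sqrt{G_j(G_j+S_j)T}.$$

**Proof.** Put $\gamma_j=G_jr_j/2$, $\mu_{ij}=M_{ij}r_ir_j$, and $\mu_j=\sum_{i>j}\mu_{ij}=r_jS_j/2$. If $S_j>0$, apply Lemma 4.8 to coordinate $j$ with

$$\rho_j=\sqrt{\mu_jT/(512\gamma_j)},$$

which is admissible for large $T$. The associated parameters satisfy $\mu_j\delta_j/32=\gamma_jw_j$. If $S_j=0$, set $a_{t,j}=0$ and $\rho_j=0$.

Run the method on $\sum_j\gamma_ja_{t,j}z_j$, and draw $u$ as in the proof of Theorem 4.10. For each $j<i$ with $\mu_{ij}>0$, add the invisible term $\mu_{ij}h_{ji}^t$, constructed with $\delta_j$.

By Lemma 4.9(b), $\nabla_if^t$ is Lipschitz in $x_j$ with constant $\mu_{ij}/(r_ir_j)=M_{ij}$. Since $\delta_j=O(T^{-1/2})$, we also have $|\nabla_if^t|\le G_i/2+O(T^{-1/2})\le G_i$ for large $T$. Lemma 4.9(c), (4.6) and (4.9) give

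$$E\,R(T)\ge\frac1{16}\sum_j\gamma_j\rho_j\asymp\sum_jD_j\sqrt{G_jS_jT}.$$

Taking the larger of this bound and (4.5) finishes the proof. □

Finally, we show that no choice of learning rates in Algorithm 1 can replace the laziness of Algorithm 2.

**Proposition 4.13.** *Let $N=2$, $r_1=r_2=r=D/(2\sqrt2)$ and $x^1=0$. For any prescribed positive rates $\lambda_{t,i}$ and any $\varepsilon\in(0,1]$, there are losses satisfying Assumptions 3.2 and 3.3 on which Algorithm 1 has*

$$R(T)\gtrsim\min\{GD/\varepsilon,\ DT\bar\omega(\varepsilon D)\}.$$

**Proof.** Call a time $t$ slow if $\lambda_{t,1}G\le\varepsilon r$, and fast otherwise.

Suppose that at least half of the times are slow. Use $f^t(x)=-Gx_1/2$ at the first $k=\min\{\lceil T/2\rceil,\lceil1/\varepsilon\rceil\}$ slow times, and zero losses elsewhere. At these $k$ times, $x_1^t\le(k-1)\varepsilon r/2\le r/2$. The regret against $(r,0)$ is at least $kGr/4$, which suffices because $\bar\omega\le G$.

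Otherwise, use zero losses at slow times. At fast times use $a_tx_1$, with $|a_t|\le G/2$ chosen so that $x_1$ alternates between $0$ and $\varepsilon r/2$. Then $a_tx_1^t\ge0$. For uniform signs $u$, these losses have nonnegative mean regret against $ru$.

At each fast time, add $\mu h_{12}^t$ with $\delta=\varepsilon/2$ and $\mu=r\bar\omega(\delta r)/(3\delta)$. By Lemma 4.9(b), the added gradient has norm at most $\sqrt2G/3<G/2$. The left side of (3.1) is at most

$$\tfrac13\bar\omega(\delta r)\min\{1,\|y-x\|/(\delta r)\}\le\omega(\|y-x\|).$$

By Lemma 4.9(c), the mean regret is at least $T\mu\delta/64\gtrsim DT\bar\omega(\varepsilon D)$. □

For $\omega\equiv\infty$, the choice $\varepsilon=1/T$ gives linear regret. In the Hölder case, $\varepsilon=T^{-1/(1+\alpha)}$ gives the order $T^{1/(1+\alpha)}$. In the Lipschitz case with $\kappa\ge1$, the choice $\varepsilon=(\kappa T)^{-1/2}$ gives $GD\min\{\sqrt{\kappa T},T\}$. Together with (4.2), (4.5) and the trivial bound $GDT$, this proves the C-BCG column of the table in Section 1.

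## 5 Conclusion

We have reduced the factor $1+MD/G$ in the regret bound of [5] to its square root. We have also determined, up to universal constants, the minimax regret of deterministic cyclic methods for every horizon, every number $N\ge2$ of blocks, and every concave modulus. Under the Lipschitz condition, the original method is optimal when $MD/G\le T^{1/3}$. The lazy method is optimal in all cases, at the price of one extra stored vector and knowledge of the horizon.

The lower bounds concern deterministic methods that read partial gradients at the current point. Proposition 4.7 shows that they fail with randomization or with $2N-1$ block steps. We do not know the optimal regret when each block may instead be minimized exactly.
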